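# PIECEWISE CONSTANT APPROXIMATION OF BV FUNCTIONS FOR AN ARBITRARY NORM

Claude

*Autonomous unpublished manuscript*

Key Words: Bounded Variation Functions, Anisotropic Total Variation, Piecewise Constant Approximation, Wulff Shape.

AMS Subject Classification: 49Q20, 49M25, 41A25, 52A27.

**Abstract**

Casas, Kunisch and Pola showed that piecewise constant functions on rectangular grids approximate every BV function, together with its total variation, if the gradient is measured in the $l_1$ norm, and that this fails for the other $l_p$ norms. We consider an arbitrary norm and a bounded Lipschitz domain of $\mathbb R^n$, $n\ge2$. We estimate the least interface area of a partition on which all BV functions can be approximated with a small relative error $\varepsilon$. Let $N(\varepsilon)$ be the number of pairs of facets needed to approximate the dual unit ball within a factor $1+\varepsilon$. Then the least area lies between $cN(C\varepsilon)/(\varepsilon|\log\varepsilon|)$ and $CN(\eta)/\eta$, where $\eta=c\varepsilon/|\log\varepsilon|^3$. The lower bound holds for all finite partitions. The upper bound is obtained with arrangements of hyperplanes, whose cells need not be shape regular.

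## 1 A problem of discretization

Image recovery and the identification of discontinuous coefficients lead to problems of the form

$$\text{(P)}\qquad \min_{u\in K}\ \mathcal F(u)=J(u)+\beta\,TV(u),\qquad TV(u)=\int_\Omega\varphi(\nabla u),$$

where $\beta>0$ and $\varphi$ is a norm of $\mathbb R^n$. Throughout the paper $\Omega\subset\mathbb R^n$, $n\geq 2$, is a bounded Lipschitz domain. Since the solutions have jumps, it is natural to discretize (P) by piecewise constant functions. Casas, Kunisch and Pola [5, Theorem 5.2 and Remark 5.3] proved the following for rectangular grids and the $l_1$ norm: every $u\in BV(\Omega)\cap L^r(\Omega)$, $1\le r<\infty$, admits piecewise constant approximations with

$$u_m\to u\ \text{ in }L^r(\Omega),\qquad TV(u_m)\to TV(u). \tag{1}$$

They also proved that (1) fails on these grids for every other $l_p$ norm. Our aim is to obtain (1) for every norm, with an error bound that is uniform in $u$, and to find how the size of the partition must depend on the norm.

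By a partition $\mathcal T=\{\Omega_j\}$ we mean a finite partition of $\Omega$, up to a null set, into sets of finite perimeter. We denote by $V(\mathcal T)$ the span of the functions $\chi_{\Omega_j}$, by $S=\Omega\cap\bigcup_j\partial^*\Omega_j$ the interface, and by $|S|$ its $(n-1)$-dimensional measure. For a usual mesh of size $h$, $|S|$ is of order $1/h$. We call $\mathcal T$ *$\varepsilon$-accurate* for $\varphi$ if for every $u\in BV(\Omega)$ there is $v\in V(\mathcal T)$ such that

$$\|u-v\|_{L^1(\Omega)}\le\varepsilon\,TV(u),\qquad TV(v)\le(1+\varepsilon)\,TV(u). \tag{2}$$

By truncation, $v$ can be taken between the essential bounds of $u$. Let $\mathcal A_\varphi(\varepsilon)$ be the infimum of $|S|$ over all $\varepsilon$-accurate partitions.

Let $\psi$ be the dual norm of $\varphi$ and $W=\{\psi<1\}$ the Wulff shape. We denote by $N_\varphi(\eta)$ the least number of vectors $\ell_i$ such that

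$$\varphi(\ell_i)=1\quad\text{and}\quad \psi(x)\le(1+\eta)\max_i|\ell_i\cdot x|\quad\text{for all }x\in\mathbb R^n. \tag{3}$$

Our main result, Theorem 5.1, states that for every norm and all small $\varepsilon$

$$c\,\frac{N_\varphi(C\varepsilon)}{\varepsilon|\log\varepsilon|}\ \le\ \mathcal A_\varphi(\varepsilon)\ \le\ C\,\frac{N_\varphi(\eta)}{\eta},\qquad \eta=\frac{c\,\varepsilon}{|\log\varepsilon|^3}. \tag{4}$$

Thus, if $N_\varphi(\eta)=\eta^{-\alpha+o(1)}$, the best accuracy for an interface of area $1/h$ is $h^{1/(1+\alpha)+o(1)}$. We do not know whether the logarithms in (4) are necessary. The lower bound concerns the area; for the number of cells we give only an upper bound.

Let us discuss earlier work. For the $l_1$ norm on rectilinear grids, error estimates for denoising are found in Kirisits and Setterqvist [12]. Bělík and Luskin [3] obtained approximation in the sense of (1) with meshes adapted to the function. Periodic meshes impose an anisotropy of their own; see Cristinelli, Iglesias and Walter [9]. Chambolle and Kreutz [6] proved that periodic systems of finite range always produce a polyhedral one. For the Euclidean length in the plane, non-periodic constructions are given by Radin and Sadun [17] and, with rates, by Pach and Tardos [16].

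The closest work is the thesis of Sullivan [19]. He approximates hypersurfaces, with almost the same energy, by facets of a complex cut out by many families of parallel hyperplanes; see also Kirsanov and Gortler [13]. Our partitions are of this kind. To our knowledge, neither the estimate of Theorem 4.1 nor the characterization (4) was known. That estimate is of first order in the spacing up to logarithms, with a constant independent of the number of families. It requires no smoothness or strict convexity of $\varphi$.

## 2 The total variation associated with a norm

We fix $\kappa\ge1$ such that $\kappa^{-1}|p|\le\varphi(p)\le\kappa|p|$. The positive constants $c$, $C$, and the meaning of "small", depend only on $\Omega$ and $\kappa$. Distances are measured with $\psi$ unless otherwise stated, and $b(a,r)=a+rW$. A function $f$ that is 1-Lipschitz for this distance satisfies $\varphi(\nabla f)\le1$ a.e. If $f$ is the distance to a set, equality holds a.e. in $\{f>0\}$. We put

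$$TV(u;A)=\int_A\varphi\Big(\frac{dDu}{d|Du|}\Big)\,d|Du|,\qquad P(E;A)=TV(\chi_E;A).$$

For the following properties we refer to Ambrosio, Fusco and Pallara [1] and Maggi [15].

**Proposition 2.1** *Let $U$ be open.*

*1) $TV(\cdot\,;U)$ is lower semicontinuous in $L^1(U)$, and $TV(u;U)=\int_{\mathbb R}P(\{u>t\};U)\,dt$.*

*2) $P(A\cap E;U)+P(A\cup E;U)\le P(A;U)+P(E;U)$.*

*3) If $E$ is convex and $|A|<\infty$, then $P(A\cap E;\mathbb R^n)\le P(A;\mathbb R^n)$.*

*4) If $v\in V(\mathcal T)$, then $Dv=[v]\,\nu\,\mathcal H^{n-1}|_S$ in $\Omega$, where $\nu$ is a unit normal to $S$ and $[v]$ is the difference of the values of $v$ on the two sides.*

The next lemma gives the cost of adding a set that is close to a Wulff shape.

**Lemma 2.2** *Let $G$ have finite perimeter in an open set $U$. Let $B$ be open and convex, with $\bar B\subset U$ and $b(a,R-\delta)\subset B\subset b(a,R)$, where $0\le\delta<R$. Then*

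$$P(G\cup B;U)\le P(G;U)+\frac nR|B\setminus G|+\frac{\kappa\delta}R\,\mathcal H^{n-1}(\partial B\setminus\operatorname{int}G).$$

Proof: Let $g^+$ and $g^-$ be the outer and inner traces of $\chi_G$ on $\partial B$, and let $\nu$ be the outer normal. Then

$$P(G\cup B;U)-P(G;U)=\int_{\partial B}\big(1-g^+-|g^+-g^-|\big)\varphi(\nu)-P(G;B)\le\int_{\partial B}(1-g^-)\varphi(\nu)-P(G;B).$$

The field $z(x)=(x-a)/R$ satisfies $\psi(z)\le1$ in $B$. By convexity, $z\cdot\nu\ge(1-\delta/R)\varphi(\nu)$ on $\partial B$. The divergence theorem applied to $(1-\chi_G)z$ gives

$$\Big(1-\frac\delta R\Big)\int_{\partial B}(1-g^-)\varphi(\nu)\le\frac nR|B\setminus G|+P(G;B).$$

Since $g^-=1$ on $\partial B\cap\operatorname{int}G$, the lemma follows. $\square$

The boundary of $\Omega$ will be treated with the usual inward deformation.

**Lemma 2.3** *There is a flow $\Phi_t$, generated by a smooth field with compact support, with the following properties for small $s,t\ge0$. If $D=\Phi_{-s}(\Omega)$, then $\Phi_t(D)\subset D$ and $\operatorname{dist}(\Phi_t(D),\mathbb R^n\setminus D)\ge ct$. Moreover*

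$$\|u\circ\Phi_t-u\|_{L^1(D)}\le Ct\,TV(u;D),\qquad TV(w\circ\Phi_t;D)\le(1+Ct)\,TV(w;\Phi_t(D))$$

*for all $u\in BV(D)$ and $w\in BV(\Phi_t(D))$.*

Proof: Cover $\partial\Omega$ by finitely many open sets $O_i$, with unit vectors $e_i$ such that $x+t(e_i+y)\in\bar\Omega$ whenever $x\in\bar\Omega\cap O_i$, $|y|\le c$ and $t\geq0$ is small. Take $0\le\theta_i\in C_0^\infty(O_i)$ with $\sum\theta_i=1$ near $\partial\Omega$, and let $\Phi_t$ be the flow of $Y=\sum\theta_ie_i$.

Let $x\in\Omega$ be near $\partial\Omega$. Performing the displacements $t\theta_i(x)(e_i+y)$ one after another, we get $x+tY(x)+ty\in\bar\Omega$ for all $|y|\le c$. As $\Phi_t(x)=x+tY(x)+O(t^2)$, the first assertion holds for $s=0$. The general case follows because $\Phi_t$ commutes with the uniformly bi-Lipschitz maps $\Phi_{-s}$. The two inequalities follow for smooth functions by integration along the flow and from $|D\Phi_t-I|\le Ct$, and then for BV functions by approximation. $\square$

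## 3 Almost minimal sets

In this section $D$ is as in Lemma 2.3, $\rho(x)=\operatorname{dist}(x,\mathbb R^n\setminus D)$ and $\lambda\ge1$. We consider a set $E\subset D$ with $0<P_E:=P(E;D)<\infty$ and

$$P(E;D)\le P(A;D)+\lambda|A\,\Delta\, E|\quad\text{for all }A\subset D. \tag{5}$$

By the coarea formula,

$$P(E;D)\le TV(f;D)+\lambda\|f-\chi_E\|_{L^1(D)}\quad\text{for all }f\in BV(D). \tag{6}$$

We need no regularity theory beyond the standard density estimates. There is $c_0\in(0,1]$, depending only on $n$ and $\kappa$, such that for $x\in D\cap\operatorname{supp}D\chi_E$ and $r\le\min\{\rho(x),c_0/\lambda\}$

$$|b(x,r)\cap E|\ge cr^n,\qquad|b(x,r)\setminus E|\ge cr^n,\qquad P(E;b(x,r))\ge cr^{n-1}. \tag{7}$$

The proof in [15, Theorem 21.11] applies to every norm. Indeed, it only compares $E$ with the sets obtained by adding or removing a ball and uses the isoperimetric inequalities.

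Let $Z$ be the set of those $x\in D$ all of whose neighbourhoods meet $D\setminus E$ in positive measure. By (7) and the Lebesgue density theorem we may assume $E=D\setminus Z$. We put

$$d(x)=\operatorname{dist}(x,Z),\qquad E_t=\{x\in D:d(x)>t\}.$$

Since $\varphi(\nabla d)=1$ a.e. in $\{d>0\}$, the sets $\{d=t\}$ with $t>0$ are negligible.

**Lemma 3.1** *If $0<s\le c_0/\lambda$ and $2s\le t\le\infty$, then*

$$|\{0<d\le s,\ 2s\le\rho\le t\}|\le Cs\min\{1,\lambda t\}\,P_E.$$

Proof: Taking $f=\chi_E\circ\Phi_t$ in (6), we obtain for small $t$

$$P_E\le(1+Ct)\big(P_E-P(E;D\cap\{\rho<ct\})\big)+C\lambda tP_E.$$

Hence $P(E;D\cap\{\rho<t\})\le C\min\{1,\lambda t\}P_E$ for small $t$, and therefore for all $t>0$.

Let $x$ belong to the set in the statement. A point $x'\in Z$ nearest to $x$ lies in $\operatorname{supp}D\chi_E$ and satisfies $\rho(x')\ge s$. By (7), $P(E;b(x,2s))\ge cs^{n-1}$. By Fubini's theorem, the integral of $P(E;b(x,2s))$ over all these $x$ is at most $Cs^nP(E;D\cap\{\rho<2t\})$. $\square$

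For $0<r\le c_0/(2\lambda)$ we introduce

$$\zeta=\min\{1,(\rho/r-6)^+\},\qquad M=\lambda\zeta+\varphi(\nabla\zeta),\qquad P_\zeta(A)=\int_0^1P(A;\{\zeta>s\})\,ds.$$

Thus $P_\zeta$ is the perimeter with weight $\zeta$. Since $\varphi(\nabla\zeta)\le r^{-1}\chi_{\{6r\le\rho\le7r\}}$, Lemma 3.1 gives

$$I:=\int_{\{0<d\le2r\}}M\,dx\le C\lambda rP_E. \tag{8}$$

The next lemma expresses that $d$ is a supersolution. This property of distance functions is familiar from the work of Chambolle, Morini and Ponsiglione [7] on crystalline flows.

**Lemma 3.2** *Let $0<t\le2r$ and let $A$ have finite perimeter in $D$. Then*

$$P_\zeta(A\cap E_t)\le P_\zeta(A)+\int_{A\setminus E_t}M\,dx. \tag{9}$$

*Moreover $P_\zeta(E_t)\le P_\zeta(E)+I$ for every such $t$, and $P_\zeta(E_t)\ge P_\zeta(E)-I$ for almost every such $t$.*

Proof: Let $G=E-y$ with $\psi(y)<2r$. This set satisfies (6) in $D-y$, which contains $\{\rho>2r\}$. If $A$ has finite perimeter in $\{\rho>2r\}$, the choice $f=(1-\zeta)\chi_G+\zeta\chi_A$ yields

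$$P_\zeta(G)\le P_\zeta(A)+\int_{A\Delta G}M\,dx. \tag{10}$$

We apply this to $A\cup G$ and use Proposition 2.1, 2) to get

$$P_\zeta(A\cap G)\le P_\zeta(A)+\int_{A\setminus G}M\,dx.$$

We iterate this inequality along a dense sequence $\{y_j\}$ of $tW$. The sets removed in the successive steps are disjoint. By lower semicontinuity, (9) holds with $E'=\bigcap_j(E-y_j)$ in place of $E_t$.

Within $\{\rho>2r\}$ it is clear that $E_t\subset E'$. Conversely, by the continuity of translations in $L^1$, $|E'\setminus(E-y)|=0$ for all $y\in tW$. By Fubini's theorem, almost every $x\in E'$ satisfies $|b(x,t)\setminus E|=0$, hence $d(x)\ge t$. This proves (9).

The last two assertions follow from (9) with $A=E$, and from (10) with $G=E$ and $A=E_t$. $\square$

We now show that Wulff shapes of radius $r$ contained in $E$ almost reach the boundary of $E$, except for a fraction of order $\lambda r$. The estimate is in the spirit of the Alexandrov–Bakelman–Pucci and Heintze–Karcher [11] inequalities, but the proof uses no curvature. Let

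$$Q_r=\{d\ge r,\ \rho\ge5r\},\qquad e_r(x)=\big(r-\operatorname{dist}(x,Q_r)\big)^+,$$

with $e_r=0$ if $Q_r$ is empty. This function is 1-Lipschitz and $e_r\le\min\{d,r\}$.

**Lemma 3.3** *Let $0<\tau\le s\le r\le c_0/(2\lambda)$, with $s/\tau$ an integer. Then*

$$|\{0<d\le s,\ \rho\ge2s,\ d-e_r\ge\tau\}|\le C\lambda srP_E.$$

Proof: Let $\mu=\zeta\,dx$. Fix $t\in[0,r-\tau]$ and define

$$f=\max\big\{d,\ \min\{2d-t,\ e_r+\tau\}\big\}.$$

Then $0\le f-d\le\tau$, and $f=d$ outside $\Sigma=\{0<d<r+\tau\}$. We apply (9) to $A=\{f>l\}\cap D\supset E_l$ and integrate over $l\in(0,r+\tau)$. The coarea formula gives

$$\mu(\Sigma)\le\int_\Sigma\varphi(\nabla f)\,d\mu+\tau I. \tag{11}$$

On $\{r<d<r+\tau\}\cap\{\zeta>0\}$ we have $e_r=r$ and $f=r+\tau$, so that $\nabla f=0$ a.e. there. On $\{d<2d-t<e_r+\tau\}$ we have $\varphi(\nabla f)=2$ a.e., and this set is contained in $\{t<d<t+\tau,\ d-e_r<\tau\}$. Everywhere else $f$ equals $d$ or $e_r+\tau$, so that $\varphi(\nabla f)\le1$ a.e. Therefore (11) implies

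$$\mu(\{r<d<r+\tau\})\le\mu(\{t<d<t+\tau,\ d-e_r<\tau\})+\tau I.$$

On the other hand, Lemma 3.2 and the coarea formula give

$$\mu(\{r<d<r+\tau\})\ge\tau(P_\zeta(E)-I),\qquad\mu(\{t<d<t+\tau\})\le\tau(P_\zeta(E)+I).$$

Hence $\mu(\{t<d<t+\tau,\ d-e_r\ge\tau\})\le3\tau I$.

We sum over $t=0,\tau,\dots,s-\tau$. By (8), the part of the set in the statement where $\rho\ge7r$ has measure at most $3sI\le C\lambda srP_E$. Lemma 3.1 gives the same bound for the part where $2s\le\rho\le7r$. $\square$

## 4 Approximation of $BV(\Omega)$

We show that a partition approximates all BV functions as soon as it approximates the Wulff shapes in the following sense.

**Assumption $(R_\delta)$** For every $a\in\mathbb R^n$ and $0<r\le1$ there is an open convex set $B$ such that $b(a,r)\subset B\subset b(a,r+\delta)$ and $\chi_{B\cap\Omega}\in V(\mathcal T)$.

**Theorem 4.1** *If $\delta$ is small and $\mathcal T$ satisfies $(R_\delta)$, then $\mathcal T$ is $C\delta|\log\delta|^3$-accurate for $\varphi$.*

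Proof: We set

$$L=\lceil n\log_2(3/\delta)\rceil,\qquad\tau=3L\delta,\qquad T=6L\tau,\qquad\varepsilon=L^3\delta,$$

so that $LT=18\varepsilon$. In Steps 1–5 we prove the following claim. If $1\le\lambda\le1/\varepsilon$ and $A\subset\Omega$ has finite perimeter, there is a union of cells $F$ with

$$P(F;\Omega)+\lambda|F\,\Delta\,A|\le(1+C_1\lambda\varepsilon)P(A;\Omega). \tag{12}$$

*Step 1. Reduction to an almost minimal set.* By Lemma 2.3 we can choose $s_0\le CT$ such that, for $D=\Phi_{-s_0}(\Omega)$, we have $\rho\ge5T$ on $\Omega$. The set $A'=\Phi_{-s_0}(A)$ satisfies

$$P(A';D)\le(1+CT)P(A;\Omega),\qquad|\Omega\cap(A'\Delta A)|\le CT\,P(A;\Omega).$$

Let $E$ minimize $P(E;D)+\lambda|E\,\Delta\,A'|$, the functional of Chan and Esedoḡlu [8]. Then (5) holds and $P_E+\lambda|E\,\Delta\,A'|\le P(A';D)$. Thus (12) follows once we find a union of cells $F$ with

$$P(F;\Omega)\le(1+C\lambda\varepsilon)P_E,\qquad|F\,\Delta\,(E\cap\Omega)|\le CTP_E. \tag{13}$$

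If $P_E=0$, we take $F=\emptyset$ or $F=\Omega$. Otherwise the results of Section 3 apply.

*Step 2. The covering.* We cover $E_T\cap\Omega$ by approximate Wulff shapes, using the large ones first. Their radii are selected by the ball growing argument of Awerbuch [2].

Since $\lambda T\le18/L$ is small, there is a largest integer $q\ge0$ with $2^qT\le c_0/(2\lambda)$. It satisfies $q+1\le L$. For $0\le k\le q$ we put

$$r_k=2^{q-k}T,\qquad t_k=3(k+1)\tau\le T/2.$$

Let $\Gamma\subset\mathbb R^n$ be a maximal set of points at mutual distance at least $\delta$. The balls $b(\gamma,\delta)$, $\gamma\in\Gamma$, cover $\mathbb R^n$, and the balls $b(\gamma,\delta/2)$ are disjoint. Hence a ball of radius 1 contains at most $(3/\delta)^n\le2^L$ points of $\Gamma$.

We shall enlarge an open set $G$ and reduce a set $X\subset\Gamma$, starting from

$$G=E_T,\qquad X=\{\gamma\in\Gamma:d(\gamma)<T+2\delta\}.$$

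The following property holds initially and will be preserved:

$$b(\gamma,\delta)\cap D\subset G\quad\text{for every }\gamma\in\Gamma\setminus X. \tag{14}$$

We run through the stages $k=0,\dots,q$. In stage $k$ we repeat the following operation as long as some $\gamma\in X$ satisfies $e_{r_k}(\gamma)>t_k$. Choose $a\in Q_{r_k}$ with $\gamma\in b(a,r_k-t_k)$, and let

$$m_i=\#\big(X\cap b(a,r_k-t_k+3i\delta)\big),\qquad0\le i\le L.$$

Since $m_0\ge1$ and $m_L\le2^L$, there is $i<L$ with $m_{i+1}\le2m_i$. Put $s=r_k-t_k+3i\delta\ge r_k/2$. By $(R_\delta)$ we can take $B$ with

$$b(a,s+\delta)\subset B\subset b(a,s+2\delta).$$

We replace $G$ by $G\cup B$, and we remove from $X$ its $m_i\geq1$ points in $b(a,s)$. This preserves (14). As $s+3\delta\le r_k-t_k+\tau$, we have

$$d>t_k-\tau\ge2\tau\quad\text{and}\quad\rho>4T+2\tau\qquad\text{in }b(a,s+3\delta). \tag{15}$$

In particular the removed points belong to the finite set $\Gamma\cap D$, so that every stage ends.

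*Step 3. The cost of one operation.* Let $U=\{\rho>4T\}$. By (15), $\bar B\subset U$. By (14), just before the operation the set $\bar B\setminus G$ is covered by the balls $b(\gamma,\delta)$ with $\gamma\in X\cap b(a,s+3\delta)$. There are at most $2m_i$ of them. Since $B$ is convex, each contains a part of $\partial B$ of area at most $C\delta^{n-1}$. By Lemma 2.2 with $R=s+2\delta$, the operation increases $P(G;U)$ by at most $Cm_i\delta^n/r_k$.

Let $n_k$ be the number of points removed in stage $k$. The final set $G$ satisfies

$$P(G;U)\le P(E_T;U)+C\sum_{k=0}^q\frac{n_k\delta^n}{r_k}. \tag{16}$$

*Step 4. The total cost.* Let $\gamma$ be removed in stage $k$. By (15) and $d(\gamma)<T+2\delta$, the ball $b(\gamma,\delta/2)$ lies in $\{0<d\le2T,\ \rho\ge4T\}$. Since $\lambda r_0\ge c_0/4$, Lemma 3.1 gives

$$n_0\delta^n\le CTP_E\le C\lambda Tr_0P_E.$$

If $k\ge1$, then $\gamma$ was still in $X$ at the end of stage $k-1$. Hence $e_{r_{k-1}}(\gamma)\le t_{k-1}=t_k-3\tau$. Together with (15), this shows that $d-e_{r_{k-1}}>2\tau-\delta\ge\tau$ in $b(\gamma,\delta/2)$. Lemma 3.3, with $s=2T$ and $r=r_{k-1}=2r_k$, gives

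$$n_k\delta^n\le C\lambda Tr_kP_E.$$

Finally, Lemma 3.2 and (8) with $r=T/2$ give $P(E_T;U)\le(1+C\lambda T)P_E$. Inserting these estimates in (16), we get

$$P(G;U)\le(1+C\lambda LT)P_E\le(1+C\lambda\varepsilon)P_E.$$

*Step 5. The set $F=G\cap\Omega$.* Since $\Omega\subset U$ and $E_T\subset G\subset E$, Step 4 and Lemma 3.1 give (13). To see that $F$ is a union of cells, let $x\in E_T\cap\Omega$ and take $\gamma\in\Gamma$ with $x\in b(\gamma,\delta)$. Then $x\in Q_T$ and $e_T(\gamma)>T-\delta>t_q$. As $r_q=T$, the point $\gamma$ is not in the final set $X$.

If $\gamma$ was removed by an operation, then $x$ lies in the corresponding set $B$. Otherwise $d(\gamma)\ge T+2\delta$, and the set $B$ given by $(R_\delta)$ for $b(\gamma,\delta)$ satisfies $x\in B\cap\Omega\subset E_T$. Thus $F$ is a finite union of sets $B\cap\Omega$ provided by $(R_\delta)$. This proves (12).

*Step 6. From sets to functions.* Let $u\in BV(\Omega)$ and $1\le\lambda\le1/\varepsilon$. For each $t$, let $F_t$ minimize $P(F;\Omega)+\lambda|F\,\Delta\,\{u>t\}|$ among the finitely many unions of cells. The choice can be made measurable in $t$. By (12) and the coarea formula, the function

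$$v=\int_0^\infty\chi_{F_t}\,dt-\int_{-\infty}^0(1-\chi_{F_t})\,dt$$

belongs to $V(\mathcal T)$ and satisfies $TV(v)+\lambda\|u-v\|_{L^1}\le(1+C_1\lambda\varepsilon)TV(u)$.

For $\lambda<1$ we use the function obtained for the value $1$, and for $\lambda>1/\varepsilon$ the one obtained for $1/\varepsilon$. With $\varepsilon'=(1+C_1)\varepsilon$ it follows that

$$\inf_{v\in V(\mathcal T)}\big\{TV(v)+\lambda\|u-v\|_{L^1}\big\}\le(1+\varepsilon')TV(u)+\lambda\varepsilon'\,TV(u)\quad\text{for all }\lambda\ge0. \tag{17}$$

Consider the set of pairs $(y_1,y_2)$ such that $TV(v)\le y_1$ and $\|u-v\|_{L^1}\le y_2$ for some $v\in V(\mathcal T)$. It is a convex subset of $[0,\infty)^2$, and it is closed because $V(\mathcal T)$ has finite dimension. Suppose it did not contain the point $((1+\varepsilon')TV(u),\varepsilon'TV(u))$. Then a linear form with nonnegative coefficients would separate this point strictly from it. After a small perturbation the first coefficient is positive, which contradicts (17). Hence $\mathcal T$ is $\varepsilon'$-accurate. $\square$

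**Corollary 4.2** *Let $\eta$ be small and let $\ell_1,\dots,\ell_N$ satisfy (3). Cut $\Omega$ by the hyperplanes $\ell_i\cdot x=t_{ij}$, $j\in\mathbb Z$, where $0<t_{i,j+1}-t_{ij}\le\eta$ and $t_{ij}\to\pm\infty$ as $j\to\pm\infty$. The resulting partition is $C\eta|\log\eta|^3$-accurate, with $C$ independent of $N$. If $t_{ij}=j\eta$, then $|S|\le CN/\eta$ and there are at most $C(N/\eta)^n$ cells.*

Proof: Given $a$ and $r\le1$, enlarge each interval $(\ell_i\cdot a-r,\ \ell_i\cdot a+r)$ to the smallest open interval $I_i$ with endpoints among the $t_{ij}$. The set $B=\{x:\ell_i\cdot x\in I_i\text{ for all }i\}$ satisfies

$$b(a,r)\subset B\subset b(a,(1+\eta)(r+\eta))\subset b(a,r+3\eta).$$

So $(R_{3\eta})$ holds and Theorem 4.1 applies. If $t_{ij}=j\eta$, at most $CN/\eta$ hyperplanes meet $\Omega$, which gives the last two bounds. $\square$

The grids of [5] correspond to the $l_1$ norm, with the canonical basis as the vectors $\ell_i$.

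## 5 The influence of the norm

**Theorem 5.1** *There are $c,C,\varepsilon_0>0$, depending only on $\Omega$ and $\kappa$, such that for $0<\varepsilon\le\varepsilon_0$ and $\eta=c\varepsilon/|\log\varepsilon|^3$*

$$c\,\frac{N_\varphi(C\varepsilon)}{\varepsilon|\log\varepsilon|}\le\mathcal A_\varphi(\varepsilon)\le C\,\frac{N_\varphi(\eta)}\eta.$$

The upper bound follows from Corollary 4.2. For the lower bound we first show that every point of $\partial W$ requires a part of the interface with suitable normals.

**Proposition 5.2** *There is $\Lambda>0$, depending only on $\Omega$ and $\kappa$, with the following property. If $\varepsilon$ is small and $\mathcal T$ is $\varepsilon$-accurate, then for every $z\in\partial W$ the set*

$$S_z=\{x\in S:\ |z\cdot\nu(x)|\ge(1-\Lambda\varepsilon)\varphi(\nu(x))\}$$

*has area at least $c/\varepsilon$.*

Proof: In this proof $B_r$ is the Euclidean ball of radius $r$ centred at $0$. After a translation, fix $\sigma>0$ with $B_{(7+2\kappa)\sigma}\subset\Omega$. Take $p$ with $|p|=1$ and $p\cdot z=\varphi(p)$. For $0\le t\le\sigma$ let

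$$H=\{x\in\bar B_{4\sigma}:p\cdot x\le t\}-\sigma z+\sigma W,\qquad\chi=\chi_H.$$

The set $H$ is open and convex, lies in $B_{(4+2\kappa)\sigma}$, and coincides with $\{p\cdot x<t\}$ in $B_{4\sigma}$.

Let $A$ have finite measure and finite perimeter. We first intersect $A$ with $H$. Then we add, one after another, countably many translates of $\sigma W$ whose union is $H$. Proposition 2.1 and Lemma 2.2 with $\delta=0$ give

$$P(H;\mathbb R^n)\le P(A;\mathbb R^n)+\frac n\sigma|H\setminus A|.$$

By the coarea formula,

$$P(H;\mathbb R^n)\le TV(f;\mathbb R^n)+\frac n\sigma\|f-\chi\|_{L^1}\quad\text{for all }f\in BV(\mathbb R^n). \tag{18}$$

Let $v\in V(\mathcal T)$ satisfy (2) for $u=\chi$, with $0\le v\le1$. Put $\mu=TV(v;\cdot)$, so that $\mu\le\kappa\mathcal H^{n-1}|_S$. Fix cut-off functions $\theta\in C_0^\infty(\Omega)$ and $\xi_0\in C_0^\infty(B_{3\sigma})$ with values in $[0,1]$, equal to 1 on $B_{(5+2\kappa)\sigma}$ and on $B_{2\sigma}$ respectively. Taking $f=\chi+(\theta-\xi_0)(v-\chi)$ in (18), we get

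$$TV(\chi)\le\varphi(p)\int_{\{p\cdot x=t\}}\xi_0+TV(v)-\int\xi_0\,d\mu+C\|v-\chi\|_{L^1}.$$

By (2) this implies

$$\int\xi_0\,d\mu\le\varphi(p)\int_{\{p\cdot x=t\}}\xi_0+C\varepsilon. \tag{19}$$

For every Lipschitz function $\xi$ supported in $B_{3\sigma}$, an integration by parts gives

$$\Big|\int\xi\,z\cdot dDv+\varphi(p)\int_{\{p\cdot x=t\}}\xi\,\Big|=\Big|\int(v-\chi)\,z\cdot\nabla\xi\,dx\Big|\le C\varepsilon\|\nabla\xi\|_\infty. \tag{20}$$

The measure $\mu+z\cdot Dv$ is nonnegative, and it is at least $\Lambda\varepsilon\mu$ outside $S_z$. Therefore (19) and (20) with $\xi=\xi_0$ yield

$$\int_{S\setminus S_z}\xi_0\,d\mu\le C/\Lambda.$$

Now let $h=\Lambda\varepsilon$ and $\xi=\xi_0\,(1-|p\cdot x-t|/h)^+$. By (20),

$$\int\xi\,d\mu\ge-\int\xi\,z\cdot dDv\ge c-C\varepsilon-C/\Lambda.$$

The constants so far do not depend on $\Lambda$. Fixing $\Lambda$ large, we conclude that $S_z\cap\{|p\cdot x-t|<h\}$ has area at least $c$ for every $t\in[0,\sigma]$. There are at least $\sigma/(2h)$ disjoint slabs of this form. $\square$

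Proof of Theorem 5.1: It remains to pass from a fractional covering of $\partial W$ to a finite one. As usual this costs a logarithm; compare Lovász [14].

Let $\mathcal T$ be $\varepsilon$-accurate. Choose independent points $x_1,\dots,x_N$, uniformly distributed on $S$, and put $\ell_i=\nu(x_i)/\varphi(\nu(x_i))$. For fixed $z\in\partial W$, the probability that no $x_i$ lies in $S_z$ is at most $\exp(-cN/(\varepsilon|S|))$.

Take an $\varepsilon$-net of $\partial W$ with at most $(3/\varepsilon)^n$ points. Since $\varepsilon|S|\ge c$, for some $N\le C\varepsilon|S||\log\varepsilon|$ there is a choice of points meeting $S_z$ for every $z$ in the net. Then $\max_i|\ell_i\cdot z|\ge1-(\Lambda+1)\varepsilon$ on all of $\partial W$. Hence

$$N_\varphi(C\varepsilon)\le C\varepsilon|S||\log\varepsilon|. \qquad\square$$

**Remark 5.3** Suppose that $\alpha=\lim_{\eta\to0}\log N_\varphi(\eta)/|\log\eta|$ exists. This is the approximability number of Schneider and Wieacker [18] for the unit ball of $\varphi$. Theorem 5.1 gives

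$$\mathcal A_\varphi(\varepsilon)=\varepsilon^{-1-\alpha+o(1)}.$$

In general the same relation holds between the upper limits of the two exponents, and between their lower limits. Here are some examples.

| Norm | $\alpha$ | Best accuracy for area $1/h$ |
|---|---|---|
| polyhedral, e.g. $l_1$, $l_\infty$ | $0$ | $h^{1+o(1)}$ |
| sum of Euclidean norms of blocks of coordinates, the largest of size $k$ | $(k-1)/2$ | $h^{2/(k+1)+o(1)}$ |
| $l_p$, $1<p<\infty$ | $(n-1)/2$ | $h^{2/(n+1)+o(1)}$ |

Indeed, $N_\varphi(\eta)\le C\eta^{-(n-1)/2}$ for every norm, by Dudley [10] and Bronshtein and Ivanov [4]. For $l_p$, the surface $\partial W$ contains a compact smooth patch of positive curvature. Each cap $\{\ell\cdot z\ge1-\eta\}$ with $\varphi(\ell)=1$ meets this patch in a set of diameter $O(\sqrt\eta)$, so the exponent is attained. For the block norms, $W$ is a product of Euclidean balls. One approximates each factor for the upper bound, and restricts (3) to the largest block for the lower bound.

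**Corollary 5.4** *If $\varphi$ is polyhedral, then $c\le\varepsilon\mathcal A_\varphi(\varepsilon)\le C_\varphi|\log\varepsilon|^3$ for small $\varepsilon$. If $\varphi$ is not polyhedral, then $\varepsilon\mathcal A_\varphi(\varepsilon)\to\infty$ as $\varepsilon\to0$.*

Proof: The first assertion follows from Proposition 5.2 and Theorem 5.1, since $N_\varphi$ is bounded.

For the second, suppose that there are $\varepsilon_j$-accurate partitions with $\varepsilon_j\to0$ and $\varepsilon_j|S_j|$ bounded. Add the images of $\varepsilon_j\mathcal H^{n-1}|_{S_j}$ under the two maps $\pm\nu/\varphi(\nu)$. A subsequence of these measures converges weakly to a finite measure $m$ on $\{\varphi=1\}$. Proposition 5.2 gives $m(\{\ell:\ell\cdot z\ge1-\eta\})\ge c$ for all $z\in\partial W$ and $\eta>0$, hence also for $\eta=0$.

If $\psi$ is differentiable at $z$, this means that $\nabla\psi(z)$ is an atom of $m$ of mass at least $c$. Thus $\nabla\psi$ takes finitely many values, and $\psi$ and $\varphi$ are polyhedral. $\square$

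Finally we consider partitions that serve all norms at the same time.

**Corollary 5.5** *There are partitions $\mathcal T_m$, independent of the norm and with $|S|\le Cm^n$, that are $Cm^{-1}(\log m)^3$-accurate for every norm with constant $\kappa$ when $m$ is large. For every norm and every $u\in BV(\Omega)\cap L^r(\Omega)$, $1\le r<\infty$, property (1) holds with $u_m\in V(\mathcal T_m)$. Conversely, if $\varepsilon$ is small, a partition that is $\varepsilon$-accurate for all norms with $\kappa=\sqrt2$ has $|S|\ge c\varepsilon^{-n}$.*

Proof: Let $\{\nu_i\}$ be a Euclidean $1/m$-net of the unit sphere with at most $Cm^{n-1}$ points. Cut $\Omega$ by the hyperplanes $\nu_i\cdot x\in m^{-1}\mathbb Z$. The vectors $\ell_i=\nu_i/\varphi(\nu_i)$ satisfy (3) with $\eta=C/m$, and the spacing of the values $\ell_i\cdot x$ is at most $\kappa/m$. So Corollary 4.2 applies, with accuracy $\varepsilon_m=Cm^{-1}(\log m)^3$.

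Let $w_m$ be the truncation of $u$ at $\pm\log m$, so that $w_m\to u$ in $L^r(\Omega)$. Let $u_m$ satisfy (2) for $w_m$, with $|u_m|\le\log m$. Then

$$\|u_m-w_m\|_{L^r}^r\le(2\log m)^{r-1}\varepsilon_mTV(u)\to0,\qquad TV(u_m)\le(1+\varepsilon_m)TV(u).$$

Lower semicontinuity gives (1).

For the converse, let $e$ be a Euclidean unit vector. We apply Proposition 5.2 to the norm $\varphi(p)=|p\cdot e|+|p-(p\cdot e)e|$ and to $z=e$. It shows that $\nu$ is within $C\varepsilon$ of $\pm e$ on a part of $S$ of area at least $c/\varepsilon$. One can choose $c\varepsilon^{1-n}$ vectors $e$ for which these parts are disjoint. $\square$

## 6 Application to problem (P)

Let $K=\{u\in L^\infty(\Omega):u_{min}\le u\le u_{max}\}$, with constant bounds $u_{min}<u_{max}$. We denote by $(\mathrm P_{\mathcal T})$ the problem of minimizing $\mathcal F$ on $K\cap V(\mathcal T)$. For this set $K$ and uniformly continuous $J$, we obtain a quantitative form of [5, Theorem 5.4] that is valid for every norm.

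**Theorem 6.1** *Assume that $|J(u)-J(v)|\le\omega(\|u-v\|_{L^1})$ on $K$, where $\omega$ is nondecreasing and $\omega(0+)=0$. Let $\mathcal T$ be $\varepsilon$-accurate for $\varphi$. Then* (P) *and* $(\mathrm P_{\mathcal T})$ *have solutions $\bar u$ and $\bar u_{\mathcal T}$, and*

$$0\le\mathcal F(\bar u_{\mathcal T})-\mathcal F(\bar u)\le\omega\big(\varepsilon\,TV(\bar u)\big)+\beta\varepsilon\,TV(\bar u). \tag{21}$$

*For the denoising functional $J(u)=\int_\Omega|u-g|^2dx$ with $g\in L^\infty(\Omega)$, one has*

$$\|\bar u_{\mathcal T}-\bar u\|_{L^2}^2\le C'\varepsilon\,TV(\bar u),$$

*where $C'$ depends only on $\beta$, $\|g\|_\infty$, $u_{min}$ and $u_{max}$.*

Proof: Existence follows from the compact embedding of $BV(\Omega)$ in $L^1(\Omega)$ and lower semicontinuity. Let $v$ satisfy (2) for $\bar u$. After truncation $v\in K$, so that $\mathcal F(\bar u_{\mathcal T})\le\mathcal F(v)$, and (21) follows.

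The denoising functional is Lipschitz on $K$ for the $L^1$ norm. By strong convexity, $\|\bar u_{\mathcal T}-\bar u\|^2_{L^2}\le\mathcal F(\bar u_{\mathcal T})-\mathcal F(\bar u)$. $\square$

**Remark 6.2** The lower bound of Theorem 5.1 persists if one only asks for accurate optimal values. Let $\chi$ and $\theta$ be as in the proof of Proposition 5.2. Taking $f=\theta v$ in (18), we obtain

$$TV(\chi)\le TV(v)+C_2\|v-\chi\|_{L^1}\quad\text{for all }v\in BV(\Omega).$$

Hence $\chi$ solves (P) with $\beta=1$, $u_{min}=0$, $u_{max}=1$ and $J(u)=(C_2+1)\|u-\chi\|_{L^1}$. If $\mathcal F(v)-\mathcal F(\chi)\le\varepsilon$, then $\|v-\chi\|_{L^1}\le\varepsilon$ and $TV(v)\le TV(\chi)+\varepsilon$. This is all that the proof of Proposition 5.2 uses. Therefore a partition that reproduces the optimal values of all these problems within a small $\varepsilon$ has $|S|\ge cN_\varphi(C\varepsilon)/(\varepsilon|\log\varepsilon|)$. We make no optimality claim for the $L^2$ estimate.
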